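\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathscr{T}}
\newcommand{\V}{\mathbb{V}(\mathscr{T})}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Uad}{\mathbb{U}_{ad}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\title{Guaranteed and oscillation--free a posteriori error estimates for
semilinear state equations with piecewise polynomial controls,
uniformly in the monotone nonlinearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear finite elements on shape regular meshes for
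$-\Delta y+a(y)\ni f$, where $a$ is any maximal monotone graph with
$a(0)\neq\emptyset$ that does not depend on the space variable. Convex
problems on the stars of the mesh bound the energy error with constant one.
We prove that, if $f$ is a piecewise polynomial, such as a discrete control,
then this bound is locally efficient. There is no oscillation term, and the
constant depends only on the dimension, the shape regularity, and the degree
of $f$. The result therefore covers singularly perturbed equations with
unresolved layers, nonlinearities of any growth, and constant obstacles. It
fails for general bounded $f$. The local problems are infinite dimensional;
a variant that needs only scalar maximizations is reliable, and is efficient
up to the local variation of $f$. For control--constrained problems with
$a\in C^2$ in two and three dimensions, we obtain an estimator that is
equivalent to the error near a local solution satisfying the second order
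sufficient condition. The constants in this last result depend on the control
problem, but no growth condition on $a$ is needed.
\end{abstract}

\section{Introduction}
This work concerns a posteriori error estimates whose quality does not
deteriorate when the nonlinearity of the state equation becomes large or
steep. Let $\Omega\subset\mathbb{R}^d$ be a bounded Lipschitz polytope. Given
$\nu>0$, $y_\Omega\in L^2(\Omega)$, and $\mathtt{a}<\mathtt{b}$, the control
problem that motivates us is to minimize
\begin{equation}\label{eq:cost}
\tfrac12\|y-y_\Omega\|_{L^2(\Omega)}^2+\tfrac\nu2\|u\|_{L^2(\Omega)}^2
\quad\text{over}\quad
u\in\Uad:=\{v\in L^2(\Omega):\mathtt{a}\le v\le\mathtt{b}\},
\end{equation}
where $y$ solves, with $f=u$ and a nondecreasing function $a$,
\begin{equation}\label{eq:state}
-\Delta y+a(y)=f\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega .
\end{equation}

Allendes, Fuica, Ot\'arola, and Quero \cite{AFOQ} analyze a residual estimator
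for \eqref{eq:cost}--\eqref{eq:state} with piecewise constant controls. Their
upper bound for the state equation uses only the monotonicity of $a$. Their
local lower bound is stated without an oscillation term. However, its constant
contains a Lipschitz constant of $a$, and its proof applies bubble function
estimates to the residual $f-a(y_\T)$, which is not a polynomial in general.
They then test the estimator on nonlinearities such as $10\arctan(80y)-5$ and
$10\sinh(3y)-2$. This raises a question: for a discrete control, is there a
local estimator for \eqref{eq:state} that is equivalent to the error, without
oscillation and with the same constants for all monotone $a$? Since $a$ and
$f$ can be multiplied by $\varepsilon^{-2}$, the question includes all
singularly perturbed equations $-\varepsilon^2\Delta y+a(y)=f$.

The answer is known for $a(y)=\kappa^2y$. Verf\"urth \cite{Verf} found a robust
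residual estimator; see \cite{AV,SV} for guaranteed bounds and \cite{TV} for
the role of oscillation. Energy norm estimates for semilinear equations are
derived in \cite{AW,BBIMP,Kop} under smoothness or growth assumptions.
Obstacle problems have a separate theory \cite{Veeser,Walloth,ZVKG}, which
involves oscillation terms or the error in the multiplier. General monotone
nonlinearities are treated in \cite{NSSV}, in the maximum norm. Convex duality
gives guaranteed upper bounds for the energy error \cite{Repin}, and the
difficulty is then to prove efficiency uniformly in the nonlinearity; see
\cite{HMRV} for this question in the quasilinear case. Finally, the
decompositions used for Schwarz methods in \cite{Tai,Park} are stable
independently of the nonlinearity, but their constants blow up as the fine
mesh is refined. They do not localize the error in $H_0^1(\Omega)$.

We answer the question affirmatively. Let $E$ be the energy of
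\eqref{eq:state} and $y_\T$ the piecewise linear Galerkin solution. To each
vertex $z$ we attach two numbers. The indicator $\E_z^2$ is the value of a
Neumann problem on the star of $z$, a nonlinear version of those in
\cite{CF,MNS}. The number $G_z^2$ is the largest decrease of $E$ that a
correction supported in the star can produce, as in \cite{BR}. If $a$ does not
depend on $x$ and $f$ is a piecewise polynomial of degree $k$, we prove that
\begin{equation}\label{eq:main}
E(y_\T)-E(y)\le\sum_z\E_z^2\le C\sum_zG_z^2\le C(d+1)\bigl(E(y_\T)-E(y)\bigr).
\end{equation}
The constant $C$ depends only on $d$, $k$, and the shape regularity. The mesh
need not be fine, resolve any layer, or satisfy an acute angle condition, and
$a$ may be multivalued. We are not aware of an earlier estimate of this kind
for general $a$.

The outer inequalities in \eqref{eq:main} are elementary. The middle one holds
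star by star and is our main result. In the linear theory it is proved by
subtracting a constant from the test function. For general $a$ this step is
not available: a function in $H^1$ that is close to a large constant may vanish
on a set of small capacity, and subtracting the constant can then increase the
potential energy without bound. We show that, if a test function with a large
mean value matters at all, then $a$ varies little over the relevant values of
$y_\T$. This forces $f$ to be almost constant and $y_\T$ to be almost affine
on the star, and that case can be treated directly.

Sections \ref{sec:notation} and \ref{sec:semi} fix the setting. Reliability is
shown in section \ref{sec:rel} and efficiency in section \ref{sec:eff}. In
section \ref{sec:ocp} we return to the control problem. Section \ref{sec:ext}
treats general loads, an explicit estimator, and a counterexample.

\section{Notation and assumptions}\label{sec:notation}

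\subsection{Notation}
We allow any $d\ge2$, except in section \ref{sec:ocp}. The norm of $L^2(\omega)$
is $\|\cdot\|_\omega$, and $\|\cdot\|$ and $(\cdot,\cdot)$ refer to
$L^2(\Omega)$. We write $s_+=\max\{s,0\}$, and $\Pi_{[s,t]}$ is the projection
of $\mathbb{R}$ onto $[s,t]$. The \emph{bump} of the ball $B(x_0,r)$ is the
function $(1-|x-x_0|/r)_+$.

Let $\T$ be a conforming simplicial mesh of $\Omega$. Outside section
\ref{sec:ocp}, the constants hidden in $\lesssim$ depend only on $d$, the shape
regularity of $\T$, and the degree $k$ in (A.2) below.

\subsection{Assumptions}
\begin{itemize}
\item[(A.1)] $a=\partial A$, where $A:\mathbb{R}\to(-\infty,\infty]$ is convex
and lower semicontinuous, $A(0)=0$, and $\partial A(0)\ne\emptyset$.
\item[(A.2)] On each $T\in\T$, $f$ is a polynomial of degree at most $k$.
\end{itemize}
We always assume (A.1) and $f\in L^2(\Omega)$. Assumption (A.2) will be
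mentioned where it is needed. It does not require $f$ to be continuous.

\section{Semilinear problem}\label{sec:semi}

\subsection{Weak formulation}
The solution $y$ of \eqref{eq:state} is the minimizer in $H_0^1(\Omega)$ of
\[
E(v):=\tfrac12\|\nabla v\|^2+\int_\Omega A(v)-(f,v).
\]
There is $\xi\in L^2(\Omega)$ with $\xi\in a(y)$ a.e.\ and $-\Delta y+\xi=f$
\cite{Brezis}. We measure the error on $\omega\subset\Omega$ by
\[
\D(v,y;\omega):=\int_\omega\tfrac12|\nabla(v-y)|^2+A(v)-A(y)-\xi(v-y).
\]
The integrand is at least $\frac12|\nabla(v-y)|^2$. For $a(y)=\kappa^2y$, $\D$
is half the square of the usual energy norm. Testing the equation with $v-y$
gives
\begin{equation}\label{eq:breg}
E(v)-E(y)=\D(v,y;\Omega)\qquad\forall\,v\in H_0^1(\Omega).
\end{equation}

\subsection{Finite element discretization}
Let $\V\subset H_0^1(\Omega)$ be the space of continuous piecewise linear
functions, and let $y_\T$ be the minimizer of $E$ in $\V$. To shorten formulas
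we write $U:=y_\T$.

For a vertex $z$, let $\phi_z$ be its hat function, $\omega_z$ the interior of
the support of $\phi_z$, and $h_z$ the diameter of $\omega_z$. The star
$\omega_z$ consists of a bounded number of elements, which are connected
through faces. Poincar\'e and trace inequalities thus hold on $\omega_z$ with
the usual scaling. Functions in $H_0^1(\omega_z)$ are extended by zero. For an
interior face $S$, the jump $J_S\in\mathbb{R}$ of the normal derivative of $U$
is signed so that
\[
-(\nabla U,\nabla\zeta)=\sum_SJ_S\int_S\zeta\qquad\forall\,\zeta\in H_0^1(\Omega).
\]
Thus $J_S>0$ means that $U$ is convex across $S$. If $a$ is a continuous
function, the residual $R(\zeta):=(f-a(U),\zeta)-(\nabla U,\nabla\zeta)$
satisfies
\begin{equation}\label{eq:galerkin}
R(\phi_z)=0\quad\text{for every interior vertex }z.
\end{equation}

\section{A posteriori error analysis: Reliability estimates}\label{sec:rel}
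For an interior vertex, set $W_z:=H^1(\omega_z)$. For a boundary vertex, let
$W_z$ consist of the functions in $H^1(\omega_z)$ that vanish on the boundary
faces containing $z$. In both cases $\phi_zW_z\subset H_0^1(\omega_z)$. For
$w\in W_z$ and $\zeta\in H_0^1(\omega_z)$, define
\begin{align*}
\Phi_z(w)&:=\int_{\omega_z}\phi_z\,[A(U)-A(U+w)+fw]-(\nabla U,\nabla(\phi_zw)),\\
\Psi_z(\zeta)&:=\int_{\omega_z}[A(U)-A(U+\zeta)+f\zeta]-(\nabla U,\nabla\zeta).
\end{align*}
These functionals are concave and vanish at zero. The error indicators and the
estimator are
\begin{equation}\label{eq:indicator}
\E_z^2:=\sup_{w\in W_z}Q_z(w),\qquad
Q_z(w):=\Phi_z(w)-\frac{\|\nabla w\|_{\omega_z}^2}{2(d+1)},\qquad
\E^2:=\sum_z\E_z^2,
\end{equation}
where the sum runs over all vertices. We also define the local energy gains
\[
G_z^2:=\sup_{\zeta\in H_0^1(\omega_z)}\bigl[E(U)-E(U+\zeta)\bigr]
=\sup_{\zeta\in H_0^1(\omega_z)}\bigl[\Psi_z(\zeta)-\tfrac12\|\nabla\zeta\|^2\bigr].
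\]

\begin{theorem}[guaranteed bounds]\label{thm:rel}
Suppose that {\rm(A.1)} holds. Then $\D(U,y;\Omega)\le\E^2$, and
$G_z^2\le\D(U,y;\omega_z)$ for every vertex $z$.
\end{theorem}
\begin{proof}
The hat functions sum to one, and each element lies in $d+1$ stars. Hence
$E(U)-E(U+w)=\sum_zQ_z(w)$ for $w\in H_0^1(\Omega)$. Take $w=y-U$ to get the
first bound. For $\zeta\in H_0^1(\omega_z)$, \eqref{eq:breg} gives
$E(U)-E(U+\zeta)=\D(U,y;\omega_z)-\D(U+\zeta,y;\omega_z)$, which implies the
second.
\end{proof}

\begin{remark}[evaluation of the indicators]
The problems \eqref{eq:indicator} are independent of each other, but infinite
dimensional. If $a$ is Lipschitz, concavity of $\Phi_z$ gives, for every
$w\in W_z$,
\[
Q_z(w)\le\E_z^2\le Q_z(w)+\frac{d+1}2\sup\{|Q_z'(w)v|^2:v\in W_z,\ \|\nabla v\|_{\omega_z}\le1\}.
\]
If $w$ maximizes $Q_z$ over the linear elements on a submesh of $\omega_z$, then
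$Q_z'(w)$ annihilates the constants in $W_z$. The last term is then the dual
norm of a standard residual, and it tends to zero as the submesh is refined.
We do not bound the cost of this computation. Section \ref{sec:explicit} gives
an estimator that needs no submesh.
\end{remark}

\section{A posteriori error analysis: Efficiency estimates}\label{sec:eff}
We fix a vertex $z$ and write $\omega,\phi,\Phi,\Psi,G$ without the subscript.
Rescale $x$ by $h_z$ and multiply $A$ and $f$ by $h_z^2$. This multiplies
$\Phi$, $\Psi$, $G^2$, and squared $H^1$ seminorms by the same factor. We may
also subtract a constant from $U$ on $\omega$, if we translate the argument of
$A$. In this section we therefore assume that
\[
z=0,\qquad h_z=1,\qquad U(z)=0.
\]
The substitution $(U,f,A(s))\mapsto(-U,-f,A(-s))$ will be called
\emph{symmetry}. For bounded $f$, we set
\[
\alpha:=\|\nabla U\|_{L^\infty(\omega)},\qquad f^+:=\sup_\omega f,\qquad
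f^-:=\inf_\omega f,\qquad \var f:=f^+-f^- .
\]

\begin{lemma}[local test functions]\label{lem:test}
For $\zeta\in H_0^1(\omega)$ and $v\in W_z$,
\begin{equation}\label{eq:test}
\Psi(\zeta)\le2G(G+\|\nabla\zeta\|),\qquad
\Phi(v)\lesssim G(G+\|v\|_{H^1(\omega)}).
\end{equation}
\end{lemma}
\begin{proof}
For $0<t\le1$, concavity gives
$t\Psi(\zeta)\le\Psi(t\zeta)\le G^2+\frac12t^2\|\nabla\zeta\|^2$. Choose
$t=G/(G+\|\nabla\zeta\|)$, or let $t\downarrow0$ if $G=0$. The second estimate
follows from the first, because $A(U+\phi v)\le(1-\phi)A(U)+\phi A(U+v)$
implies $\Phi(v)\le\Psi(\phi v)$.
\end{proof}

The next estimate uses a test function that raises $U$ where it is low and
lowers it where it is high. Such a change cannot increase the integral of $A$.

\begin{lemma}[jumps]\label{lem:jump}
Let $a$ be a continuous function and let $f$ be bounded. Then
$|J_S|\lesssim G+\var f$ for every interior face $S$ that contains $z$.
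\end{lemma}
\begin{proof}
By symmetry, assume that $J_S>0$. Let $x_S$ be the barycenter of $S$. Choose
$r\gtrsim1$ such that $B(x_S,r)$ lies in the two elements sharing $S$. On this
ball $U=\max\{\ell_1,\ell_2\}$, where the $\ell_i$ are affine and
$g:=|\nabla\ell_1|\ge|\nabla\ell_2|$. In particular, $g\ge J_S/2$.

Put $s_0=U(x_S)$. On $B_1:=B(x_S,r/16)$ we have $U\le s_0+gr/16$. On the ball
with center $x_S+\frac{3r}{4g}\nabla\ell_1$ and radius $r/4$ we have
$U\ge s_0+gr/2$. The latter ball contains a ball $B_2$ of radius $r/16$ that
does not meet $S$. Let $b_i$ be the bump of $B_i$, and set
\[
t:=J_Sr/16\le gr/8,\qquad \zeta:=t(b_1-b_2),\qquad s_1:=s_0+gr/4 .
\]
Then $U+\zeta\le s_1$ where $\zeta>0$, and $U+\zeta\ge s_1$ where $\zeta<0$.
Therefore
\[
\int_\omega A(U+\zeta)-A(U)\le\int_\omega a(U+\zeta)\zeta\le a(s_1)\int_\omega\zeta=0 .
\]
It follows that $\Psi(\zeta)\ge tJ_S\int_Sb_1-t\var f\int_\omega b_1$. By
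\eqref{eq:test}, $J_S^2\lesssim J_S\var f+G^2+GJ_S$.
\end{proof}

We next control $a$ near the extreme values of $U$, where it can be
arbitrarily large. We split
\begin{equation}\label{eq:split}
a=a_0+a_+-a_-,\qquad a_0:=\Pi_{[f^-,f^+]}(a),\quad a_+:=(a-f^+)_+,\quad a_-:=(f^--a)_+ .
\end{equation}

\begin{lemma}[extreme levels]\label{lem:cap}
Let $a$ be a continuous function and let $f$ be bounded. Let $T$ be an element
of the star with $M_T:=\max_TU\ge\beta\alpha>0$. Then, for every measurable
$\psi$ with $0\le\psi\le10\alpha$,
\[
\int_T\phi\,\psi\,a_+\Bigl(\frac{U+M_T}2\Bigr)\lesssim G(G+\|\psi\|_T).
\]
The hidden constant also depends on $\beta$.
\end{lemma}
\begin{proof}
\emph{Step 1}. The affine function $\varrho:=(M_T-U)/\alpha$ on $T$ satisfies
$\beta\le|\nabla\varrho|\le1$. Since $U(z)=0$, we have $U\le(1-\phi)M_T$, and so
$\beta\phi\le\varrho\le1$. For $j\ge0$ define
\begin{gather*}
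P_j:=\{x\in T:2^{-j-1}<\varrho\le2^{-j}\},\qquad
\mu_j:=|\{x\in T:\varrho\le2^{-j}\}|,\\
\sigma_j:=\mu_j^{-1}\int_{P_j}\psi,\qquad K_j:=a_+(M_T-2^{-j-2}\alpha).
\end{gather*}
Then $\sigma_j\le10\alpha$ and $\sum_j\sigma_j^2\mu_j\le\|\psi\|_T^2$. The
integral to be estimated is at most $\beta^{-1}\sum_j2^{-j}K_j\sigma_j\mu_j$.

\emph{Step 2}. Put $\theta:=\beta/(64(d+1))$ and
\[
O_j:=\{x\in T:\theta2^{-j}<\varrho<2^{-j-3}\},\qquad
b_j:=\dist(\cdot,\mathbb{R}^d\setminus O_j).
\]
Each point lies in at most $N\lesssim1$ of the sets $O_j$. Moreover,
$b_j\in H_0^1(T)$, $b_j\le\varrho/\beta$, and $\|\nabla b_j\|^2\le\mu_j$. We
claim that
\begin{equation}\label{eq:bj}
\int_Tb_j\gtrsim2^{-j}\mu_j .
\end{equation}
Let $v$ be a vertex of $T$ with $\varrho(v)=0$, let $x_T$ be the barycenter of
$T$, and let $t=2^{-j-5}$. Map each $x\in T$ with $\varrho(x)\le2^{-j}$ to
$x':=(\frac{31}{32}-t)v+\frac1{32}x+tx_T$. Since
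$\beta/(d+1)\le\varrho(x_T)\le1$, we have
$2\theta2^{-j}\le\varrho(x')\le2^{-j-4}$. Also $\dist(x',\partial T)\gtrsim t$.
Hence $b_j(x')\gtrsim2^{-j}$. The points $x'$ fill a set of measure
$32^{-d}\mu_j$, which proves \eqref{eq:bj}.

\emph{Step 3}. Let $\zeta:=-\frac\beta{10N}\sum_j\sigma_jb_j$, where the sum runs
over any finite set of indices with $K_j>0$. Then $|\zeta|\le\alpha\varrho$. On
$O_j$ we thus have $U+\zeta\ge M_T-2\alpha\varrho\ge M_T-2^{-j-2}\alpha$, and so
$a(U+\zeta)-f\ge K_j$. Since $U$ is affine on $T$,
$(\nabla U,\nabla\zeta)=0$. Consequently,
\[
\Psi(\zeta)\ge\int_T(a(U+\zeta)-f)|\zeta|\gtrsim\sum_j2^{-j}K_j\sigma_j\mu_j .
\]
As $\|\nabla\zeta\|^2\lesssim\sum_j\sigma_j^2\mu_j\le\|\psi\|_T^2$, the assertion
follows from \eqref{eq:test}.
\end{proof}

\begin{lemma}[residual of an almost affine function]\label{lem:affine}
Let $z$ be an interior vertex, $a$ a Lipschitz function, and $f$ bounded.
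Suppose that $\alpha>0$, that $G\le\alpha$, and that $\partial_eU\ge\alpha/2$ in
$\omega$ for some unit vector $e$. Then every $\psi\in H^1(\omega)$ with
$|\psi|\le10\alpha$ satisfies
\[
R(\phi\psi)\lesssim G(G+\|\psi\|_{H^1(\omega)})+\alpha^{-1}\var f\,\|\psi\|_{H^1(\omega)}^2 .
\]
\end{lemma}
\begin{proof}
The star contains a ball $B(0,r)$ with $r\gtrsim1$. Hence both
$M:=\max_{\bar\omega}U$ and $-\min_{\bar\omega}U$ are at least $r\alpha/2$. Set
$\zeta:=\frac r{160}\phi\psi$, so that $|\zeta|\le r\alpha\phi/16\le M\phi/8$. By
convexity,
\[
R(\zeta)\le\Psi(\zeta)+\int_\omega(a(U+\zeta)-a(U))\zeta .
\]
The first term is bounded by \eqref{eq:test}. We split the second according to
\eqref{eq:split}.

\emph{Step 1: the part $a_0$}. Consider a line parallel to $e$, and let $m$ be
the maximum of $|\zeta|$ on it. For almost every such line, $m^2$ is at most
the integral of $|\partial_e\zeta|^2$ along it. Let $s\in\mathbb{R}$. In each
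element, the part of the line on which $|U-s|\le m$ has length at most
$4m/\alpha$. Integrating over all lines, we obtain
$\int_{\{|U-s|\le|\zeta|\}}|\zeta|\lesssim\alpha^{-1}\|\nabla\zeta\|^2$. Since
$\int_{\mathbb{R}}a_0'\le\var f$,
\[
\int_\omega(a_0(U+\zeta)-a_0(U))\zeta
\le\int_{\mathbb{R}}a_0'(s)\int_{\{|U-s|\le|\zeta|\}}|\zeta|\,dx\,ds
\lesssim\alpha^{-1}\var f\,\|\nabla\zeta\|^2 .
\]

\emph{Step 2: the parts $a_\pm$}. By symmetry it suffices to treat $a_+$. Its
contribution is at most $\int_\omega|\zeta|\,a_+(U+|\zeta|)$. If $M_T\ge M/4$,
then $|\zeta|\le M_T\phi/2\le(M_T-U)/2$ on $T$. Lemma \ref{lem:cap}, with
$\beta=r/8$, then bounds the integral over $T$ by a multiple of
$G(G+\|\psi\|_T)$.

On the other elements $U+|\zeta|\le M/2$, so it remains to show that
$a_+(M/2)\lesssim G$. Take $T$ with $M_T=M$. On the copy of $T$ contracted by
the factor $r/2$ towards a vertex where $U=M$, we have $U\ge0$, and the
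integral of $\phi$ over this copy is $\gtrsim1$. Lemma \ref{lem:cap}, applied to
the constant function $\alpha$, gives
$\alpha\,a_+(M/2)\lesssim G(G+\alpha)\le2G\alpha$.
\end{proof}

We can now prove the main result. Its statement is invariant under the
normalization made above.

\begin{theorem}[local efficiency]\label{thm:eff}
Suppose that {\rm(A.1)} and {\rm(A.2)} hold. For every vertex $z$ and every
$w\in W_z$,
\begin{equation}\label{eq:key}
\Phi_z(w)\lesssim G_z(G_z+\|\nabla w\|_{\omega_z}).
\end{equation}
Consequently, $\E_z^2\lesssim G_z^2\le\D(U,y;\omega_z)$, and \eqref{eq:main}
holds. The hidden constants depend only on $d$, $k$, and the shape regularity
of $\T$.
\end{theorem}
\begin{proof}
The consequences follow from \eqref{eq:key}, Young's inequality, and Theorem
\ref{thm:rel}. For a boundary vertex, \eqref{eq:key} follows from
\eqref{eq:test} and Friedrichs' inequality. Let $z$ be an interior vertex. In
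Steps 1--5 we assume that $a$ is a Lipschitz function; its Lipschitz constant
does not enter any estimate.

\emph{Step 1: reduction to large mean values}. Let $c$ be the mean value of $w$
over $\omega$, and let $\delta:=\|\nabla w\|_\omega$. By symmetry, $c\ge0$. Let
$L\ge8$ be a large number that depends only on $d$, $k$, and the shape
regularity. The hidden constants in Steps 2--5 do not depend on $L$. If
$c\le L(G+\delta)$, then \eqref{eq:test} and Poincar\'e's inequality give
\eqref{eq:key}. We may thus assume that
\begin{equation}\label{eq:wlog}
c>L(G+\delta),\qquad\Phi(w)\ge0 .
\end{equation}
In particular, $\|w\|_{H^1(\omega)}\lesssim c$. The function
$\chi:=\Pi_{[0,1]}(8w/c-6)$ satisfies
\begin{equation}\label{eq:chi}
w>3c/4\ \text{ where }\chi>0,\qquad\|\nabla\chi\|_\omega\le8/L,\qquad
|\{\chi<1\}|\lesssim L^{-2},
\end{equation}
the last bound by the inequalities of Chebyshev and Poincar\'e. We set
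\[
\Lambda:=G(1+\alpha/c).
\]

\emph{Step 2: $a$ varies little}. Let $\omega':=\{\phi>1/(2d+2)\}$, which is a
contracted copy of $\omega$. For each element $T$ of the star, let $B_T$ be the
ball of radius $r_0\gtrsim1$ around the barycenter $x_T$, where $r_0$ is such
that $B(x_T,3r_0)\subset T\cap\omega'$. Let $I_0$ be the smallest interval that
contains all the sets $U(\bar B_T)$, and let $I:=I_0+[c/4,c/2]$. We claim that
\begin{equation}\label{eq:soft}
\max_Ia-\min_Ia\lesssim\Lambda .
\end{equation}

The load and the jumps cancel in a second difference of $\Phi$. Indeed, by
\eqref{eq:wlog} and \eqref{eq:test},
\[
\int_\omega\phi\,[A(U+w)-2A(U+w/2)+A(U)]=2\Phi(w/2)-\Phi(w)\lesssim Gc .
\]
The bracket is nonnegative. Where $w>3c/4$, it equals
\[
\int_0^w\min\{t,w-t\}\,a'(U+t)\,dt\ \ge\ \frac c8\int_{c/8}^{5c/8}a'(U+t)\,dt .
\]
Fubini's theorem yields
\begin{equation}\label{eq:fubini}
\int_{\mathbb{R}}a'(t)\,\bigl|\{x\in\omega':\chi>0,\ c/8\le t-U\le5c/8\}\bigr|\,dt\lesssim G .
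\end{equation}
If $t\in I$, there is $s\in I_0$ with $t-s\in[c/4,c/2]$, and the set in
\eqref{eq:fubini} contains
\[
\Sigma:=\{x\in\omega':\chi>0,\ |U-s|\le c/8\}.
\]
Thus \eqref{eq:soft} follows once we show that $|\Sigma|\gtrsim c/(c+\alpha)$.

Since $s\in I_0$, some $\bar B_T$ contains a point at which $U\ge s$. As $U$ is
affine on $B(x_T,3r_0)$, there is a ball of radius $r_0$ in $\omega'$ on which
$U\ge s$. Likewise, there is one on which $U\le s$. Let $m_0$ be their volume.
We may assume that $|\Sigma|\le m_0/4$ and, for large $L$, that
$|\{\chi<1\}|\le m_0/4$. The function $v:=\chi\,\Pi_{[-1,1]}(8(U-s)/c)$ then
equals $1$ on at least half of the first ball and $-1$ on at least half of the
second. Poincar\'e's inequality in $L^1(\omega')$ gives
\[
1\lesssim\|\nabla v\|_{L^1(\omega')}\lesssim L^{-1}+\alpha|\Sigma|/c .
\]
For large $L$ this gives $\alpha|\Sigma|\gtrsim c$, which proves \eqref{eq:soft}.

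\emph{Step 3: $f$ and $\nabla U$ vary little}. Fix $\gamma\in a(I)$. We claim that
\begin{equation}\label{eq:const}
\|f-\gamma\|_{L^\infty(\omega)}\lesssim\Lambda,\qquad
|J_S|\lesssim\Lambda\ \text{ for all faces }S\ni z .
\end{equation}
The second bound follows from the first and Lemma \ref{lem:jump}. To prove the
first, fix $T$. By (A.2) and the equivalence of norms on polynomials, there is
a ball $B\subset B_T$ of radius $\gtrsim1$ on which $f-\gamma$ has one sign and
$|f-\gamma|\gtrsim\|f-\gamma\|_{L^\infty(T)}$. This is the only use of (A.2).
Let $b$ be the bump of $B$.

Suppose that $f\ge\gamma$ on $B$. By convexity and \eqref{eq:test},
\[
\frac c4\int_B\bigl(f-a(U+c/4)\bigr)b\le\Psi(cb/4)\lesssim Gc .
\]
Suppose instead that $f\le\gamma$ on $B$. Since $w-cb\chi/4\ge c/2$ where
$\chi>0$, convexity, \eqref{eq:wlog}, and \eqref{eq:test} give
\[
\frac c4\int_B\bigl(a(U+c/2)-f\bigr)\phi\,b\chi\le\Phi(w-cb\chi/4)-\Phi(w)\lesssim Gc .
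\]
In both cases no gradient term appears, because $U$ is affine on $B$. On $B$,
the functions $U+c/4$ and $U+c/2$ take values in $I$. By \eqref{eq:soft}, we
may replace the values of $a$ by $\gamma$, up to an error $\lesssim\Lambda$.
Finally, $\int_B\phi\,b\chi\gtrsim1$ for large $L$, by \eqref{eq:chi}. This
proves \eqref{eq:const}.

\emph{Step 4: the case $c\ge8\alpha$}. Here $\Lambda\le2G$. Put $m:=3c/8$. On each
element $|U-U(x_T)|\le c/8$, so $U+m$ takes values in $I$. Hence
$|f-a(U+m)|\lesssim G$ in $\omega$. Let
$R_m(\zeta):=(f-a(U+m),\zeta)-(\nabla U,\nabla\zeta)$. By concavity,
\[
\Phi(w)\le\Phi(m)+(c-m)R_m(\phi)+R_m(\phi(w-c)).
\]
In view of \eqref{eq:galerkin}, $\Phi(m)\le mR(\phi)=0$ and
$R_m(\phi)\le R(\phi)=0$. The last term is $\lesssim G\delta$, by
\eqref{eq:const} and the trace and Poincar\'e inequalities.

\emph{Step 5: the case $c<8\alpha$}. Now $G\le\alpha$ and
\begin{equation}\label{eq:small}
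\Lambda/\alpha\le9G/c\le9/L,\qquad\Lambda\delta^2/\alpha\le9G\delta .
\end{equation}
By \eqref{eq:const}, the values of $\nabla U$ in $\omega$ differ from each other
by at most $\alpha/2$ if $L$ is large. So $\partial_eU\ge\alpha/2$ for some unit
vector $e$. Define
\[
\psi:=\Pi_{[-10\alpha,10\alpha]}(w-c),\qquad w^\flat:=c+\psi .
\]
We have $|U|\le\alpha$ and $I\subset[-\alpha,5\alpha]$. Where $w>w^\flat$, we have
$U+w^\flat\ge9\alpha$; where $w<w^\flat$, we have $U+w^\flat\le-\alpha$. Hence
$(a(U+w^\flat)-\gamma)(w-w^\flat)\ge0$. In addition,
$|w-w^\flat|\le|w-c|^2/\alpha$. Concavity, \eqref{eq:const}, and the trace and
Poincar\'e inequalities give
\[
\Phi(w)-\Phi(w^\flat)\le\int_\omega\phi(f-\gamma)(w-w^\flat)
+\sum_{S\ni z}J_S\int_S\phi(w-w^\flat)\lesssim\Lambda\delta^2/\alpha .
\]
On the other hand, $\|\psi\|_{H^1(\omega)}\lesssim\delta$ and
$\var f\lesssim\Lambda$. By \eqref{eq:galerkin} and Lemma \ref{lem:affine},
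\[
\Phi(w^\flat)\le R(\phi w^\flat)=R(\phi\psi)\lesssim G(G+\delta)+\Lambda\delta^2/\alpha .
\]
With \eqref{eq:small}, this proves \eqref{eq:key} for Lipschitz $a$.

\emph{Step 6: general graphs}. We return to the original variables. After
subtracting the same constant from $a$ and $f$, we may assume that $A\ge0$. The
Moreau envelopes $A_n(s):=\min_t\{A(t)+\frac n2(s-t)^2\}$ have Lipschitz
derivatives and increase to $A$. For $0\le\varphi\le1$, Fatou's lemma and
monotone convergence show that
\begin{equation}\label{eq:fatou}
v_n\to v\text{ in }L^2\quad\Longrightarrow\quad
\int\varphi A(v)\le\liminf_n\int\varphi A_n(v_n).
\end{equation}
Let $E_n$, $U_n$, $\Phi_z^n$, and $G_{z,n}$ correspond to $A_n$. Since
$E_n(U_n)\le E_n(U)\le E(U)$, \eqref{eq:fatou} implies that $U_n\to U$ in $\V$
and $\int_\Omega A_n(U_n)\to\int_\Omega A(U)$. Applying \eqref{eq:fatou} to
$\varphi$ and $1-\varphi$, we get $\int\varphi A_n(U_n)\to\int\varphi A(U)$. As
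$A_n\le A$, it follows that
\[
\Phi_z(w)\le\liminf_n\Phi_z^n(w+U-U_n).
\]
The maximizers that define $G_{z,n}$ are bounded in $H_0^1(\omega_z)$. Passing
to weak limits and using \eqref{eq:fatou}, we obtain
$\limsup_nG_{z,n}\le G_z$. Thus \eqref{eq:key} carries over from $A_n$ to $A$.
\end{proof}

\section{A semilinear optimal control problem}\label{sec:ocp}
In this section $d\in\{2,3\}$, and $a\in C^2(\mathbb{R})$ is nondecreasing. No
growth condition is imposed.

\subsection{Optimality conditions}
Let $y_u$ be the state of $u$, and let $p_u\in H_0^1(\Omega)$ solve
$-\Delta p_u+a'(y_u)p_u=y_u-y_\Omega$. The reduced cost $j$ is of class $C^2$ on
$L^2(\Omega)$, with $j'(u)=p_u+\nu u$, and the form $j''(u)v^2-\nu\|v\|^2$ is
weakly sequentially continuous in $v$ \cite{CM,CT}. We fix a local solution
$\bar u$, with state $\bar y$ and adjoint state $\bar p$. Then
$\bar u=\Pi_{[\mathtt{a},\mathtt{b}]}(-\bar p/\nu)$. The critical cone
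$C_{\bar u}$ consists of those $v\in L^2(\Omega)$ with $v\ge0$ where
$\bar u=\mathtt{a}$, $v\le0$ where $\bar u=\mathtt{b}$, and $j'(\bar u)v=0$. We
assume the second order sufficient condition
\begin{equation}\label{eq:ssc}
j''(\bar u)v^2>0\qquad\forall\,v\in C_{\bar u}\setminus\{0\}.
\end{equation}
The following consequence is proved by a standard argument; compare \cite{CT}.

\begin{lemma}[auxiliary estimate]\label{lem:sub}
Under \eqref{eq:ssc}, there are $\varepsilon,\mu>0$ with the following
property. If $q\in L^2(\Omega)$ and $u=\Pi_{[\mathtt{a},\mathtt{b}]}(-q/\nu)$
satisfies $\|u-\bar u\|\le2\varepsilon$, then $\mu\|u-\bar u\|\le\|p_u-q\|$.
\end{lemma}
\begin{proof}
Otherwise there are such pairs $(q_n,u_n)$ with $0<t_n:=\|u_n-\bar u\|\to0$ and
$\|p_{u_n}-q_n\|\le t_n/n$. Along a subsequence,
$v_n:=(u_n-\bar u)/t_n\rightharpoonup v$. The projection formulas give
$j'(\bar u)v_n\ge0$ and $(q_n+\nu u_n,v_n)\le0$, so $j'(u_n)v_n\le t_n/n$. Hence
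$v\in C_{\bar u}$ and $\limsup_nj''(\bar u)v_n^2\le0$. Since $\|v_n\|=1$, this
means $j''(\bar u)v^2+\nu(1-\|v\|^2)\le0$, which contradicts \eqref{eq:ssc}.
\end{proof}

\subsection{Discretization and error estimator}
Let $u_\T\in\Uad$ be piecewise constant or piecewise linear, for instance a
local solution of the discrete control problem. Let $y_\T$ be the Galerkin
solution for $f=u_\T$, and let $p_\T\in\V$ solve
\begin{equation}\label{eq:adj}
(\nabla p_\T,\nabla v)+(a'(y_\T)p_\T,v)=(y_\T-y_\Omega,v)\qquad\forall\,v\in\V .
\end{equation}
By the maximum principle, all $u\in\Uad$ satisfy
\[
\|y_u\|_{L^\infty(\Omega)}\le M:=\frac{\operatorname{diam}(\Omega)^2}{2d}
\max\{|\mathtt{a}-a(0)|,|\mathtt{b}-a(0)|\}.
\]
We do not assume such a bound for $y_\T$. Instead, we truncate the coefficient
in the adjoint residual:
\[
c_\T:=\min\Bigl\{a'(y_\T),\max_{|s|\le M+1}a'(s)\Bigr\},\qquad
R_{ad}(v):=(y_\T-y_\Omega-c_\T p_\T,v)-(\nabla p_\T,\nabla v).
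\]
Let $\E_{st,z}$ and $\E_{st}$ be given by \eqref{eq:indicator} with $f=u_\T$. With
$\tilde u:=\Pi_{[\mathtt{a},\mathtt{b}]}(-p_\T/\nu)$, define
\[
\E_{ad}^2:=\sum_z\|R_{ad}\|_{H^{-1}(\omega_z)}^2,\qquad
\E_{ct}:=\|\tilde u-u_\T\|,\qquad
\E_{ocp}^2:=\E_{st}^2+\E_{ad}^2+\E_{ct}^2 .
\]
The term $\E_{ct}$ is taken from \cite{AFOQ}.

\begin{theorem}[the state contribution]\label{thm:state}
Let $C_\Omega$ be the Friedrichs constant of $\Omega$. For all $u\in L^2(\Omega)$,
\[
\D(y_\T,y_u;\Omega)^{1/2}\le\E_{st}+\sqrt2\,C_\Omega\|u-u_\T\|,\qquad
\E_{st,z}^2\le C\bigl(\D(y_\T,y_u;\omega_z)+h_z^2\|u-u_\T\|_{\omega_z}^2\bigr),
\]
where $C$ depends only on $d$ and the shape regularity of $\T$.
\end{theorem}
\begin{proof}
Let $E_u$ be the energy with load $u$, and let $\D=\D(y_\T,y_u;\Omega)$. By
\eqref{eq:breg} and Theorem \ref{thm:rel},
\[
\D=E_{u_\T}(y_\T)-E_{u_\T}(y_u)+(u-u_\T,y_u-y_\T)
\le\E_{st}^2+C_\Omega\|u-u_\T\|\sqrt{2\D}.
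\]
This gives the first bound. For $\zeta\in H_0^1(\omega_z)$, strong convexity
yields
\[
E_u(y_\T)-E_u(y_\T+\zeta)\le2[E_u(y_\T)-E_u(y_\T+\zeta/2)]-\tfrac14\|\nabla\zeta\|^2
\le2\D(y_\T,y_u;\omega_z)-\tfrac14\|\nabla\zeta\|^2 .
\]
Changing the load to $u_\T$ adds at most
$h_z\|u-u_\T\|_{\omega_z}\|\nabla\zeta\|$. Hence
$G_z^2\le2\D(y_\T,y_u;\omega_z)+h_z^2\|u-u_\T\|_{\omega_z}^2$, and Theorem
\ref{thm:eff} applies.
\end{proof}

In the rest of this section, hidden constants may also depend on $\Omega$,
$\nu$, $y_\Omega$, $\mathtt{a}$, $\mathtt{b}$, $\bar u$, and the restriction of
$a$ to $[-M-1,M+1]$.

\begin{lemma}[the adjoint contribution]\label{lem:adj}
For $u\in\Uad$, set $e_y:=y_u-y_\T$ and $e_p:=p_u-p_\T$. Then
\[
\E_{ad}\lesssim\|\nabla e_p\|+\|\nabla e_y\|,\qquad
\|\nabla e_p\|\lesssim\E_{ad}+\|\nabla e_y\| .
\]
\end{lemma}
\begin{proof}
\emph{Step 1}. Let $\mathcal{B}(v,w):=(\nabla v,\nabla w)+(a'(y_u)v,w)$.
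Distinguishing whether or not $|y_\T|\le M+1$, we see that
$|c_\T-a'(y_u)|\lesssim|e_y|$. Monotonicity of $a$ gives
$\|\nabla y_\T\|+\|\nabla p_\T\|\lesssim1$. Therefore, for $v\in H_0^1(\Omega)$,
\begin{equation}\label{eq:res}
|\mathcal{B}(e_p,v)-R_{ad}(v)|=|(e_y+(c_\T-a'(y_u))p_\T,v)|
\lesssim\|\nabla e_y\|\|\nabla v\| .
\end{equation}
Since $\E_{ad}^2\le(d+1)\|R_{ad}\|_{H^{-1}(\Omega)}^2$, the first estimate follows.

\emph{Step 2}. Call $T$ \emph{bad} if $\max_T|y_\T|>M+1$. Then $|y_\T|\ge M+\frac12$
wherever the barycentric coordinate of a maximizing vertex exceeds
$1-1/(4M+4)$. Hence the mean value $m_z$ of $|e_y|$ over $\omega_z$ satisfies
$m_z\ge c_0\gtrsim1$ at all vertices of bad elements. Let $X\in\V$ take the
values $\min\{1,m_z/c_0\}$ at the interior vertices. The stability of Cl\'ement
interpolation gives $\|\nabla X\|\lesssim\|\nabla e_y\|$.

Let $P$ be the Scott--Zhang projection onto $\V$ \cite{SZ}, and let $Z\in\V$ be
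the nodal interpolant of $X\,Pp_u$. Then $Z=Pp_u$ on bad elements. On a
Lipschitz domain, $\Delta:W_0^{1,3}\to W^{-1,3}$ is an isomorphism
\cite[Theorem 0.5]{JK}. As $\|\Delta p_u\|\lesssim1$, the function $p_u$ is
bounded in $W^{1,3}(\Omega)$, and also in $L^\infty(\Omega)$. Consequently,
\[
\|\nabla Z\|\lesssim\|p_u\|_{L^\infty(\Omega)}\|\nabla X\|
+\|X\|_{L^6(\Omega)}\|\nabla p_u\|_{L^3(\Omega)}\lesssim\|\nabla e_y\| .
\]

\emph{Step 3}. Write $e_p-Z=(e_p-Pe_p)+V$, where $V:=Pp_u-Z-p_\T$. The function
$a'(y_\T)-c_\T$ is nonnegative and is supported in the bad elements, on which
$V=-p_\T$. By \eqref{eq:adj}, $R_{ad}(V)=((a'(y_\T)-c_\T)p_\T,V)\le0$. Moreover,
\[
R_{ad}(e_p-Pe_p)=\sum_zR_{ad}(\phi_z(e_p-Pe_p))\lesssim\E_{ad}\|\nabla e_p\| .
\]
With \eqref{eq:res}, we conclude that
\[
\|\nabla e_p\|^2\le\mathcal{B}(e_p,Z)+\mathcal{B}(e_p,e_p-Z)
\lesssim(\E_{ad}+\|\nabla e_y\|)(\|\nabla e_p\|+\|\nabla e_y\|).\qedhere
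\]
\end{proof}

\begin{theorem}[global reliability and efficiency]\label{thm:ocp}
Let $d\in\{2,3\}$, let $a\in C^2(\mathbb{R})$ be nondecreasing, and let $\bar u$ be
a local solution that satisfies \eqref{eq:ssc}. Let $\varepsilon$ be as in Lemma
\ref{lem:sub}. If $\|\bar u-u_\T\|\le\varepsilon$, then
\[
\E_{ocp}^2\lesssim\D(y_\T,\bar y;\Omega)+\|\nabla(\bar p-p_\T)\|^2+\|\bar u-u_\T\|^2
\lesssim\E_{ocp}^2 .
\]
\end{theorem}
\begin{proof}
The first bound follows from Theorem \ref{thm:state}, Lemma \ref{lem:adj}, and
$\E_{ct}\le\nu^{-1}\|\bar p-p_\T\|+\|\bar u-u_\T\|$. For the second, the same two
results with $u=\bar u$ show that it suffices to prove
$\|\bar u-u_\T\|\lesssim\E_{ocp}$. This is clear if $\E_{ct}\ge\varepsilon$.
Otherwise $\|\tilde u-\bar u\|\le2\varepsilon$. Lemma \ref{lem:sub} with $q=p_\T$,
followed by Lemma \ref{lem:adj} and Theorem \ref{thm:state} with $u=\tilde u$,
then gives
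\[
\mu\|\tilde u-\bar u\|\le\|p_{\tilde u}-p_\T\|
\lesssim\E_{ad}+\|\nabla(y_{\tilde u}-y_\T)\|\lesssim\E_{ocp}.\qedhere
\]
\end{proof}

In comparison with \cite{AFOQ}, where $a$ may also depend on $x$, this estimate
has no oscillation term and needs no bound for $y_\T$ or $\bar p-p_\T$ in the
maximum norm. Unlike Theorem \ref{thm:state}, it is not claimed to be uniform
in $a$.

\section{Extensions}\label{sec:ext}

\subsection{General loads}
Let $k\ge1$, and let $f_\T$ be the $L^2$ projection of $f$ onto piecewise
polynomials of degree $k$. The next result has the weights of \cite{Verf}.

\begin{theorem}[efficiency for general loads]
Suppose that {\rm(A.1)} holds and that $A(s)-\kappa^2s^2/2$ is convex for some
$\kappa\ge0$. Then, for $f\in L^2(\Omega)$,
\[
\E_z^2\lesssim\D(U,y;\omega_z)+\osc_z^2,\qquad
\osc_z:=\min\{h_z,\kappa^{-1}\}\|f-f_\T\|_{\omega_z}.
\]
\end{theorem}
\begin{proof}
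The function $U$ is also the Galerkin solution for $f_\T$. We mark the
quantities associated with $f_\T$ by a tilde. Strong convexity gives
\begin{align*}
\tilde Q_z(w)&\le2\tilde Q_z(w/2)-\tfrac1{4(d+1)}\|\nabla w\|_{\omega_z}^2
-\tfrac{\kappa^2}4\|\phi_z^{1/2}w\|_{\omega_z}^2,\\
E(U)-E(U+\zeta)&\le2G_z^2-\tfrac14\|\nabla\zeta\|^2-\tfrac{\kappa^2}4\|\zeta\|^2 .
\end{align*}
Since $(f-f_\T,\phi_z)=0$, we have
\begin{align*}
|(f-f_\T,\phi_zw)|&\lesssim\osc_z\bigl(\|\nabla w\|_{\omega_z}+\kappa\|\phi_z^{1/2}w\|_{\omega_z}\bigr),\\
|(f-f_\T,\zeta)|&\le\osc_z\bigl(\|\nabla\zeta\|+\kappa\|\zeta\|\bigr).
\end{align*}
Hence $\E_z^2\lesssim\tilde\E_z^2+\osc_z^2$ and
$\tilde G_z^2\lesssim G_z^2+\osc_z^2$. Now use $\tilde\E_z\lesssim\tilde G_z$ from
Theorem \ref{thm:eff}, and Theorem \ref{thm:rel}.
\end{proof}

\subsection{An explicit estimator}\label{sec:explicit}
Let $\rho_z:=\dist(\cdot,\partial\omega_z)$. Define
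\[
\mathfrak{m}_z:=\max_{t\in\mathbb{R}}\Bigl\{A(U)-A(U+t)+ft-\frac{t^2}{2\rho_z^2}\Bigr\},\qquad
\mathfrak{E}_z^2:=\int_{\omega_z}\mathfrak{m}_z+h_z\sum_{S\ni z}|S|J_S^2,
\]
where the maximum is taken pointwise and $S$ runs over interior faces. Thus
$\mathfrak{m}_z$ is the gap between $A(s)-fs$ and its Moreau envelope at $s=U$.
For continuous $a$, it never exceeds $\frac12h_z^2|f-a(U)|^2$.

\begin{theorem}[reliability and efficiency of $\mathfrak{E}_z$]
Let $a$ be a continuous nondecreasing function, and suppose that {\rm(A.2)}
holds. Then
\[
\D(U,y;\Omega)\lesssim\sum_z\mathfrak{E}_z^2,\qquad
\mathfrak{E}_z^2\lesssim\D(U,y;\omega_z)+h_z^2|\omega_z|\Bigl(\sup_{\omega_z}f-\inf_{\omega_z}f\Bigr)^2 .
\]
\end{theorem}
\begin{proof}
We use the normalization and the notation of section \ref{sec:eff}.

\emph{Step 1}. Every point of $\partial\omega$ lies in a face contained in
$\partial\omega$. The complement of $\omega$ thus satisfies a uniform capacity
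density condition, which implies Hardy's inequality
$\|\zeta/\rho\|_\omega\lesssim\|\nabla\zeta\|$ on $H_0^1(\omega)$ \cite{Lewis}. By
the definition of $\mathfrak{m}$ and the trace inequality,
$\Psi(\zeta)\le C(\mathfrak{E}^2+\|\nabla\zeta\|^2)$ with $1\le C\lesssim1$. Using
$\Psi(\zeta)\le2C\,\Psi(\zeta/(2C))$, we get $G\lesssim\mathfrak{E}$. Reliability now
follows from \eqref{eq:main}.

\emph{Step 2}. Put $H:=G+\var f$. By Lemma \ref{lem:jump}, the jumps are
$\lesssim H$. It remains to prove $\int_\omega\mathfrak{m}\lesssim H^2$. Let
$F(s):=A(s)-f^+s$. Let $\mathfrak{n}$ be defined as $\mathfrak{m}$, with $f^+$ in
place of $f$, and let $t(x)$ be the corresponding maximizer. Concavity gives
\[
\mathfrak{m}\le2\mathfrak{n}+(\var f)^2,\qquad
\frac{t^2}{2\rho^2}\le\mathfrak{n}\le F(U)-F(U+t).
\]
From \eqref{eq:test} and the bound for the jumps,
\begin{equation}\label{eq:F}
\int_\omega F(U)-F(U+\zeta)\lesssim H(H+\|\nabla\zeta\|)\qquad\forall\,\zeta\in H_0^1(\omega).
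\end{equation}
The relation $t+\rho^2F'(U+t)=0$ and the monotonicity of $F'$ imply
$|t|\le\rho^2|F'(U)|$ and $|\nabla t|\le\alpha+2|t|/\rho$. So we may take
$\zeta=t$, and we obtain $\int_\omega\mathfrak{n}\lesssim H(H+\alpha)$. This
settles the case $\alpha\lesssim H$.

\emph{Step 3}. In the remaining case, there is a unit vector $e$ with
$|\nabla U-\alpha e|\le\alpha/10$ in $\omega$. Cover $\omega$ by balls
$B_i=B(x_i,r_i)$, with $r_i=\rho(x_i)/10$, such that the balls $B(x_i,5r_i)$
overlap at most $N\lesssim1$ times. Let $\mathfrak{n}_i$ be the maximum of
$\mathfrak{n}$ on $\bar B_i$, and let $s_i$ and $t_i$ be the values of $U$ and $t$
at a point where it is attained. Then $U\ge s_i$ on $B_i+4r_ie$ and $U\le s_i$
on $B_i-4r_ie$. Let $b_i$ be the bump of the first ball if $t_i\le0$, and of the
second otherwise. Convexity of $F$ yields
\[
F(U)-F(U+t_ib_i)\ge F(s_i)-F(s_i+t_ib_i)\ge b_i\mathfrak{n}_i .
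\]
Insert a finite sum $\zeta=N^{-1}\sum_it_ib_i$ into \eqref{eq:F}. With
$Y:=\sum_i\mathfrak{n}_i|B_i|$, we get $Y\lesssim H(H+Y^{1/2})$. Hence
$\int_\omega\mathfrak{n}\lesssim H^2$.
\end{proof}

For constant $f$, this estimator is thus equivalent to the error, however thin
the boundary layers are.

\subsection{A counterexample for rough data}
For the Poisson equation, the local gains control the error for every load
\cite{BR,KV}. For nonlinear problems, assumption (A.2) cannot simply be dropped.

\begin{proposition}[failure of localization]
Let $A$ be the indicator function of $[0,\infty)$, and let $\T$ have an interior
vertex. For small $r>0$, let $B_T$ be the ball of radius $r$ around the
barycenter of $T$, and let
$f=1-\sum_T|T|\,|B_T|^{-1}\mathbf{1}_{B_T}$. Then
\[
\sum_zG_z^2\le\frac{d+1}2|\Omega|\max_zh_z^2,\qquad
\lim_{r\downarrow0}\D(U,y;\Omega)=\frac12\|1\|_{H^{-1}(\Omega)}^2,\qquad
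\lim_{r\downarrow0}\E=\infty .
\]
\end{proposition}
\begin{proof}
The load is orthogonal to piecewise linear functions, so $U=0$. Only
nonnegative corrections have finite energy, and $f\le1$. Hence
$G_z^2\le\frac12h_z^2|\omega_z|$ and
$\D(U,y;\Omega)\le\frac12\|1\|_{H^{-1}(\Omega)}^2$.

Points have zero capacity for $d\ge2$. So there are functions $0\le\chi_r\le1$
that vanish on the balls $B_T$ and tend to $1$ in $H^1(\Omega)$. Let
$y_0\in H_0^1(\Omega)\cap L^\infty(\Omega)$ solve $-\Delta y_0=1$. Then
$\D(U,y;\Omega)\ge-E(\chi_ry_0)\to\frac12\|1\|_{H^{-1}(\Omega)}^2$. Finally, for
an interior vertex and every $t>0$, we have $Q_z(t\chi_r)\to t\int\phi_z$.
\end{proof}

Since $f$ can be absorbed into the nonlinearity, the example also shows that
\eqref{eq:main} does not extend to all monotone graphs that depend on $x$, even
for zero load.

\end{document}
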